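# Two Stage Estimation without the Bias Correction Matrix: Minimax Bounds for Sparse Linear Models with Missing Covariates Recorded as Zeros

Claude

*Autonomous unpublished manuscript*

**Abstract.** For an $s$-sparse linear model with missing covariates, Kaul, Koul, Chawla and Lahiri (2016) attain the oracle rate $\sqrt{s/n}$ using only an $s\times s$ block of the bias correction matrix. That block cannot be estimated by counting when missing entries are recorded as zeros and true zeros also occur. We study the cost of doing without it. We assume a centered, well conditioned sub-Gaussian design, Gaussian errors, missing probabilities at most $1/2$, nonzero coefficients of order $s^{-1/2}$, a screening margin, $n\gtrsim s\log p$ and $s$ large. The coefficients are then still identified, but the oracle rate is lost even if the support is known. For bounded covariates and $\log n\le s$, the minimax $\ell_2$ risk is of exact order
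$$\min\{1,\ \sqrt s\,\log s/\log n\}.$$
For general sub-Gaussian covariates, uniform consistency as $s\to\infty$ requires $\log n/s\to\infty$. For covariates in $\{-1,0,1\}$, it is possible if and only if $n$ grows faster than every power of $s$. The upper bounds are attained by uncorrected screening followed by a linear program.

**Keywords:** High Dimension, Missing Data, Minimax Lower Bound, Zero Inflation.

## 1 Introduction

Microbiome surveys, single cell expression studies and medical records often store an undetected value as a zero. They also contain genuine zeros, and the two kinds look the same. Regression on such covariates is biased, and the usual correction requires the probability that each covariate is lost.

In high dimensions, corrected estimators were developed by Loh and Wainwright (2012) and Rosenbaum and Tsybakov (2013). Minimax bounds were obtained by Wang, Wang, Balakrishnan and Singh (2019) and by Risebrow and Berrett (2026). Kaul, Koul, Chawla and Lahiri (2016) asked how little of the $p\times p$ correction matrix is needed. They screen marginal correlations and then refit by corrected least squares, which gives the rate $\sqrt{s/n}$ from an $s\times s$ block. In all of this work the missing probabilities are either given or estimated by counting missing entries.

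This paper asks whether the remaining block can be removed. We first show that, given the support, the coefficients are identified without it. Our main result is a lower bound showing that this identification is extremely weak. We then construct an estimator that matches the bound for bounded covariates when $\log n\le s$. Under the assumptions of Section 3, with $s\to\infty$ and $n\gtrsim s\log p$, the conditions for uniform consistency are as follows.

| Covariates | Condition for uniform consistency without the block |
|---|---|
| Values in $\{-1,0,1\}$ | $\log n\gg\log s$ is necessary and sufficient |
| Bounded | $\log n\gg\sqrt s\log s$ is necessary and sufficient |
| Sub-Gaussian | $\log n\gg s$ is necessary, $\log n\gg s\log s$ is sufficient |

With the block, $n\gg s\log p$ suffices in all three cases. Each lower bound compares two fully specified models with a common support, so only one bit about the correction matrix is withheld.

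The closest earlier work on ambiguous zeros concerns identification. Zhou, Balakrishnan and Lipton (2023), Dai et al. (2024) and Phung et al. (2024) note that the missing probabilities, or the law of the covariates, are not identified. Their positive results use a second population, records with no zeros in the conditioning variables, and a proxy for missingness, respectively. Chen, Hu and Lewbel (2008) and Adams, Ji, Wang and Saria (2019) give identification conditions for a single misreported binary regressor. We know of no earlier minimax bounds for regression on many such covariates.

Several ideas in the proofs are borrowed. The pairing of polynomial approximation with moment matching follows Lepski, Nemirovski and Spokoiny (1999) and Wu and Yang (2016). Our estimating equations are corrected scores in the spirit of Stefanski (1989) and Nakamura (1990). That Poisson counts conceal a thinning probability is familiar from the binomial $N$ problem; see Olkin, Petkau and Zidek (1981). For logistic regression with missing covariates, Ray Choudhury, Verchand, Samworth and Pananjady (2026) also obtain lower bounds by varying the law of the design.

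Sections 2 and 3 give the model and the assumptions. Section 4 treats selection and Section 5 treats estimation. The proofs are collected in Section 6.

## 2 Model Setup

We observe $n$ independent copies of $(y,z)\in\mathbb R\times\mathbb R^p$, where
$$y=x'\beta+\varepsilon,\qquad z_j=x_jw_j,\quad 1\le j\le p.\tag{2.1}$$
Here $\varepsilon\sim\mathcal N(0,\sigma^2)$ and $w_j\sim\text{Bernoulli}(1-\rho_j)$, and $x,\varepsilon,w_1,\dots,w_p$ are independent. This is the missing covariate model of Kaul et al. (2016).

Their correction matrix $M$ has entries $M_{jj}=1-\rho_j$ and $M_{jk}=(1-\rho_j)(1-\rho_k)$ for $j\ne k$. Let $T=\operatorname{supp}(\beta)$ and $s=|T|$. Knowing the block $M_{TT}$ is the same as knowing $\rho_j$ for $j\in T$.

We take the $w_j$ to be unobserved, and the $\rho_j$ and the law of $x$ to be unknown. The frequency of nonzero entries then estimates only the product $(1-\rho_j)P(x_j\ne0)$.

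## 3 Notation, Assumptions and Conventions

Write $\Sigma=Exx'$, $\gamma=\Sigma\beta$ and $\|V\|_{L^k}=(E|V|^k)^{1/k}$. For a vector $u$, let $u^{[j]}$ be $u$ with its $j$th entry set to zero. For a polynomial $F$, let $\|F\|_1$ be the sum of the absolute values of its coefficients. This norm is submultiplicative. Sample averages are denoted by $\mathbb P_n$.

Throughout, $p\ge s\ge2$ and $n\ge3$. We fix $\Lambda\ge\Lambda_0$, where $\Lambda_0$ is a sufficiently large absolute constant. The positive constants $c,C$ depend only on $\Lambda$ and may change between occurrences.

**Assumptions:**

**(A1) Noise.** $\sigma\le1$ and $\max_j\rho_j\le1/2$.

**(A2) Design.** $Ex=0$, $\lambda_{\min}(\Sigma)\ge1/\Lambda$, and $\|u'x\|_{L^k}\le\Lambda\sqrt k\,\|u\|_2$ for all $u$ and all $k\ge1$.

**(A3) Coefficients.** $1\le\sqrt s\,|\beta_j|\le2$ for $j\in T$.

**(A4) Screening margin.** $\min_{j\in T}|\gamma_j|\ge2\max_{j\notin T}|\gamma_j|+1/(10\sqrt s)$, where an empty maximum is zero.

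For $0\le\theta\le1/2$, let $\mathcal P_\theta$ be the class of models (2.1) with $|T|=s$ that satisfy (A1)–(A4) and
$$\|x_j\|_{L^k}\le\Lambda k^\theta\quad\text{for all }j\text{ and all }k\ge1.\tag{3.1}$$
Thus $\theta=0$ means bounded covariates, while $\theta=1/2$ adds nothing to (A2). Let $\mathcal P_{\rm ter}\subset\mathcal P_0$ be the ternary subclass, in which $x\in\{-1,0,1\}^p$. Define
$$R_\theta=\inf_{\hat\beta}\sup_{\mathcal P_\theta}E\|\hat\beta-\beta\|_2,$$
and define $R_{\rm ter}$ in the same way. Estimators may depend on $s$ and $\Lambda$.

**Remark 3.1.** When $n\gg s\log p$, (A4) implies the faithfulness condition (A3)(ii) of Kaul et al. (2016). With the $\rho_j$ known, their Corollary 5.1 therefore gives error $O_P(\sqrt{s/n})$ in all of these classes.

## 4 Step 1: Model Selection

The screening statistic of Kaul et al. (2016) is $\mathbb P_n(z_jy)/(1-\rho_j)$. As the divisor is unavailable, we let $\hat T$ consist of the $s$ indices with the largest values of $|\mathbb P_n(z_jy)|$.

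**Theorem 4.1.**

(i) *Under (A1)–(A4), $P(\hat T\ne T)\le2p\,e^{-cn/s}$.*

(ii) *If $p\ge2s$, there are two models with ternary designs that satisfy (A1)–(A3), have disjoint supports, and give the same law of $(y,z)$. In both,*
$$\min_{j\in T}|\gamma_j|=2\max_{j\notin T}|\gamma_j|=s^{-1/2}.$$

**Remark 4.1.** The models in (ii) satisfy the faithfulness condition of Kaul et al. (2016) when $n\gg s\log p$. That condition therefore does not identify the support when zeros are ambiguous. This is the reason for the factor 2 in (A4).

## 5 Step 2: Estimation

Once the support is fixed, no ambiguity about $\beta$ remains.

**Theorem 5.1.** *Consider two models (2.1), with coefficients $\beta$ and $\tilde\beta$. Suppose that both have centered designs with finite, nonsingular covariance matrices, and that all missing probabilities are less than 1. If they give the same law of $(y,z)$ and $\operatorname{supp}(\tilde\beta)\subseteq\operatorname{supp}(\beta)$, then $\tilde\beta=\beta$.*

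This theorem does not require records free of zeros to occur. Our main result limits how well the identified vector can be estimated.

**Theorem 5.2.** *There is an absolute constant $s_0$ such that, for $p\ge s\ge s_0$, $n\ge3$ and $0\le\theta\le1/2$,*
$$R_\theta\ge c\,n^{-8/s}\min\Big\{1,\ \sqrt s\Big(\frac{\log s}{\log n}\Big)^{1-\theta}\Big\}.\tag{5.1}$$
*If also $\log n\le\sqrt s$, then*
$$R_{\rm ter}\ge c\exp(-9\log n/\log s).\tag{5.2}$$
*Both bounds remain valid if $T$ is known, $\sigma=1$, and every $\rho_j$ lies in $\{0,1/2\}$.*

**Remark 5.1.** In the models used for the proof, a Poisson number of the covariates in one block are nonzero. The hidden entries of this block add a compound Poisson variable to $y$. Switching which covariates are subject to masking reverses the sign of that variable without changing the law of $z$. Its conditional mean is linear in a second block of covariates, so the change of mean can be absorbed into $\beta$. Its next odd cumulants are made to vanish, so the reversal is almost invisible.

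### 5.1 An estimator that uses no correction matrix

Keep the $s$ covariates in $\hat T$ and discard the others. For $\vartheta=(b,d,v)\in\mathbb R^s\times\mathbb R^s\times\mathbb R$ and a function $F(y,z)$, define
$$\mathcal L_\vartheta F(y,z)=(y-b'z)F(y,z)-\sum_{j=1}^sd_jz_jF(y,z^{[j]})-v\,\partial_yF(y,z).$$
Lemma 6.1 below shows that, on the true support, $\mathcal L_\vartheta F$ has mean zero at
$$\vartheta_0=(\beta,d^0,\sigma^2),\qquad d^0_j=\beta_j\rho_j/(1-\rho_j).$$

Let $\mathcal M_K$ be the set of monomials in $(y,z)$ of degree at most $K$. Let $\mathcal B$ be the box given by $\|b\|_\infty,\|d\|_\infty\le2/\sqrt s$ and $0\le v\le1$. Take the smallest norm solution of
$$\hat\vartheta=(\hat b,\hat d,\hat v)\in\operatorname*{arg\,min}_{\vartheta\in\mathcal B}\ \max_{F\in\mathcal M_K}|\mathbb P_n\mathcal L_\vartheta F|.\tag{5.3}$$
Since $\mathcal L_\vartheta F$ is affine in $\vartheta$, (5.3) is a linear program. Set $\hat\beta=\hat b$ on $\hat T$ and $\hat\beta=0$ elsewhere.

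**Theorem 5.3.** *Let $\ell=\log n/\log(s\log n)$. There are constants $c_0,C_0>0$, depending only on $\Lambda$, such that if $n\ge C_0s\log p$ and $K=\max\{1,\lfloor c_0\ell\rfloor\}$, then for all $0\le\theta\le1/2$,*
$$\sup_{\mathcal P_\theta}E\|\hat\beta-\beta\|_2\le C\min\{1,\sqrt s\,\ell^{\theta-1}\},\qquad \sup_{\mathcal P_{\rm ter}}E\|\hat\beta-\beta\|_2\le Ce^{-c\ell}.$$

**Corollary 5.1.** *Let $s\ge s_0$ and $n\ge C_0s\log p$. If $\log n\le s$, then*
$$R_\theta\asymp\min\Big\{1,\ \sqrt s\Big(\frac{\log s}{\log n}\Big)^{1-\theta}\Big\}.$$
*Moreover, as $s\to\infty$, with no upper restriction on $n$:*

(i) *$R_{\rm ter}\to0$ if and only if $\log n/\log s\to\infty$.*

(ii) *For fixed $\theta<1/2$, $R_\theta\to0$ if and only if $\log n/(s^{1/(2-2\theta)}\log s)\to\infty$.*

(iii) *$R_{1/2}\to0$ if $\log n/(s\log s)\to\infty$, and only if $\log n/s\to\infty$.*

**Remark 5.2.** Part (iii) leaves a gap of a factor $\log s$. The two bounds also do not match when $\log n\gg s$. For fixed large $s$, (5.1) excludes a uniform root-$n$ rate, but we do not determine the exact rate.

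**Remark 5.3.** Unequal missing probabilities are essential here. Suppose that $T$ and $\sigma$ are known, and that all $\rho_j$, $j\in T$, equal one unknown $\rho$. Working on $T$, put
$$\Omega=Ezz',\quad D=\operatorname{diag}\Omega,\quad\eta=Ezy,\quad\tau=Ey^2-\sigma^2=\beta'\Sigma\beta.$$
Then $\Omega-\rho D=(1-\rho)^2\Sigma$ and $\eta=(1-\rho)\Sigma\beta$. Hence $\Omega-\rho D-\eta\eta'/\tau$ is positive semidefinite and singular, and
$$\rho=\lambda_{\min}\big(D^{-1/2}(\Omega-\eta\eta'/\tau)D^{-1/2}\big),\qquad\beta=(1-\rho)(\Omega-\rho D)^{-1}\eta.$$
This is a version of the classical eigenvalue method in Fuller (1987). Under (A1)–(A3), these formulas are Lipschitz functions of the second moment matrix of $(y,z)$ on an operator norm neighborhood of fixed radius. When $s=o(n)$, its sample version has error $O_P(\sqrt{s/n})$ (Vershynin, 2012, Remark 5.40). The oracle rate is thus recovered.

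## 6 Appendix

We use two standard facts (Vershynin, 2012, Lemma 5.9 and Proposition 5.16). Let $X_i$ be independent and centered.

- If $\|X_i\|_{L^k}\le C\sqrt k$ for all $k$, then $\|\sum u_iX_i\|_{L^k}\le C'\sqrt k\|u\|_2$.
- If $\|X_i\|_{L^k}\le Ck$ for all $k$, then $P(|n^{-1}\sum_{i\le n}X_i|\ge t)\le2e^{-cnt^2}$ for $0<t\le1$.

### 6.1 Proofs for Section 4

**Proof of Theorem 4.1.** (i) Since $Ez_jy=(1-\rho_j)\gamma_j$, (A1) and (A4) give
$$\min_{j\in T}|Ez_jy|\ge\max_{j\notin T}|Ez_jy|+1/(20\sqrt s).$$
Also $\|z_jy\|_{L^k}\le Ck$. Apply the second fact with $t=1/(40\sqrt s)$ and take a union bound.

(ii) Let $r_1,\dots,r_s$ be Rademacher and $e_1,\dots,e_s$ be Bernoulli$(1/2)$, all independent. In both models, $y=s^{-1/2}\sum_kr_k+\varepsilon$ with $\sigma=1$.

In the first model, the $k$th pair of covariates is $(r_k,r_ke_k)$, with missing probabilities $(1/2,0)$. In the second it is $(r_ke_k,r_k)$, with missing probabilities $(0,1/2)$. Any further covariates are independent Rademacher variables that are never masked.

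In either model the observed pair consists of $r_k$ multiplied by two independent Bernoulli$(1/2)$ variables, so the laws of $(y,z)$ agree. The pairs are independent and bounded, and their covariance matrices have eigenvalues $(3\pm\sqrt5)/4$. This gives (A2). Within each pair, $\gamma_j$ is $s^{-1/2}$ on the support and $s^{-1/2}/2$ off it. $\square$

### 6.2 Proofs for Section 5

In the first lemma we work with the $s$ covariates in $T$. Define the masking operator by $\mathcal TF(y,x)=E_wF(y,x_1w_1,\dots,x_sw_s)$. With $S_jF(y,x)=F(y,x^{[j]})$, we have
$$\mathcal T=\prod_j\{(1-\rho_j)\mathrm{Id}+\rho_jS_j\},\qquad\mathcal T^{-1}=\prod_j\frac{\mathrm{Id}-\rho_jS_j}{1-\rho_j}.$$
Let $\mathcal A_K$ be the linear span of the functions $e^{i(ty+u'z)}F(y,z)$, with $t,u$ real and $F\in\mathcal M_K$. Both operators preserve $\mathcal A_K$.

**Lemma 6.1.** *Suppose that $K\ge1$, $Ex=0$, $E\|x\|_2^{K+1}<\infty$ and all $\rho_j<1$.*

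(i) *$E\mathcal L_{\vartheta_0}F=0$ for every $F\in\mathcal A_K$.*

(ii) *Fix $\vartheta=(b,d,v)$, and put $\delta=\beta-b$ and $\kappa_j=\rho_jb_j-(1-\rho_j)d_j$. Let $H$ be a polynomial of degree less than $K$, or let $H(u)=e^{itu}$. Put*
$$P(u)=EH(u+\varepsilon),\qquad G(y,x)=H(y-\beta'x)\,\delta'x,\qquad F=\mathcal T^{-1}G.$$
*Then*
$$E\mathcal L_\vartheta F=P(0)\,\delta'\Sigma\delta+\sum_j\kappa_jE\big[x_jP(\beta_jx_j)\,\delta'x^{[j]}\big].\tag{6.1}$$

**Proof.** Take any $F\in\mathcal A_K$ and let $G=\mathcal TF$. Conditioning on $w_j$ gives
$$E_w[z_jF(y,z)]=x_j\{G(y,x)-\rho_jG(y,x^{[j]})\},$$
$$E_w[z_jF(y,z^{[j]})]=(1-\rho_j)x_jG(y,x^{[j]}).$$
Therefore
$$E\mathcal L_\vartheta F=E\Big[(y-b'x)G(y,x)-v\,\partial_yG(y,x)+\sum_j\kappa_jx_jG(y,x^{[j]})\Big].\tag{6.2}$$
At $\vartheta_0$ every $\kappa_j$ vanishes, and $E[\varepsilon G-\sigma^2\partial_yG]=0$ by Gaussian integration by parts. This proves (i).

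In (ii) we have $y-b'x=\varepsilon+\delta'x$, and
$$G(y,x)=H(\varepsilon)\delta'x,\qquad\partial_yG(y,x)=H'(\varepsilon)\delta'x,\qquad G(y,x^{[j]})=H(\varepsilon+\beta_jx_j)\delta'x^{[j]}.$$
Substitute these in (6.2), and use $E\delta'x=0$ and the independence of $x$ and $\varepsilon$. $\square$

**Proof of Theorem 5.1.** Restrict both models to $T=\operatorname{supp}(\beta)$, and let $\vartheta$ be the true parameter of the second. The proof of Lemma 6.1 does not need nonzero coefficients, so part (i) gives $E\mathcal L_\vartheta F=0$ for all $F\in\mathcal A_1$. This expectation is the same in both models.

Apply (6.1) in the first model with $H(u)=e^{itu}$, so that $P(u)=e^{itu-\sigma^2t^2/2}$. With $\delta=\beta-\tilde\beta$,
$$\delta'\Sigma\delta=-\sum_{j\in T}\kappa_jE\big[x_je^{it\beta_jx_j}\delta'x^{[j]}\big]\qquad\text{for all real }t.$$
The average of $x_je^{it\beta_jx_j}$ over $t\in[-A,A]$ has modulus at most $1/(A|\beta_j|)$. Letting $A\to\infty$ gives $\delta'\Sigma\delta=0$. $\square$

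The lower bound requires two more lemmas. For distinct positive numbers $t_1,\dots,t_m$, Lagrange interpolation at zero gives
$$a_i:=\prod_{k\ne i}\frac{t_k}{t_k-t_i},\qquad\sum_ia_i=1,\qquad\sum_ia_it_i^l=0\quad(1\le l<m).\tag{6.3}$$

**Lemma 6.2.** *There is an absolute constant $C_*\ge1$ such that, for every $m\ge2$, some random variable $U$ satisfies*
$$\tfrac12\le EU\le1,\qquad EU^3=EU^5=\dots=EU^{2m-1}=0,$$
*and $\|U\|_{L^k}\le C_*m^{1-\theta}k^\theta$ for all $k\ge1$ and $0\le\theta\le1/2$.*

**Proof.** Use (6.3) with $t_i=u_i^2$, where $u_i=2i-1$. Put $A=\sum_i|a_i|/u_i$, and let $U=\operatorname{sign}(a_i)u_i$ with probability $|a_i|/(Au_i)$. Then $EU^{2l+1}=A^{-1}\sum_ia_it_i^l$. Thus $EU=1/A$, and the stated odd moments vanish.

Since $t_k-t_i=4(k-i)(k+i-1)$,
$$\prod_{k\ne i}|t_k-t_i|=4^{m-1}(m-i)!\,(m+i-1)!/u_i.$$
Using $(1-t)/(1+t)\le e^{-2t}$ for $0\le t<1$, we obtain
$$|a_i|=\frac{a_1}{u_i}\prod_{l=1}^{i-1}\frac{m-l}{m+l}\le\frac{a_1}{u_i}\,e^{-(u_i^2-1)/(4m)}.$$
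Also
$$a_1=\prod_{k=2}^m\Big(1+\frac1{4k(k-1)}\Big)\in[1,e^{1/4}].$$
As $\sum u_i^{-2}\le\pi^2/8$, it follows that $1\le A\le2$ and $Ee^{U^2/(4m)}\le3$. Together with $|U|\le2m$, this gives
$$\|U\|_{L^k}\le C_*\min(\sqrt{km},m)\le C_*m^{1-\theta}k^\theta.\qquad\square$$

**Lemma 6.3.** *Let $s\ge s_0$, $m=6+\lceil3\log n/\log s\rceil$ and $1\le q\le s/4$. For $g=1,\dots,q$, let $\alpha_g\in[s^{-1/2},2s^{-1/2}]$, and let $V_g$ be random variables such that*

(a) *$\|V_g\|_{L^k}\le C_*k^\theta$ for all $k\ge1$,*

(b) *$|EV_g|\le1/(100\sqrt s)$,*

(c) *$\sum_g\alpha_g^kEV_g^k=0$ for $k=3,5,\dots,2m-1$.*

*Then*
$$R_\theta\ge c\,\frac sq\,(16nq)^{-8q/s}\Big|\sum_g\alpha_gEV_g\Big|.$$
*If every $V_g$ takes values in $\{-1,1\}$, the same bound holds for $R_{\rm ter}$.*

**Proof.**

*Part 1: two models $P_+$ and $P_-$.* Put
$$J=\Big\lfloor\frac s{4q}\Big\rfloor,\quad L=s-2qJ,\quad\lambda=\frac Je(16nq)^{-1/J},\quad\mu=\frac\lambda3\sum_g\alpha_gEV_g.$$
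Then $J\ge s/(8q)$, $L\ge s/2$ and $\lambda q\le s/4$.

Split $T=\{1,\dots,s\}$ into a block $I$ of $L$ coordinates and a block $Q$ made of $q$ groups, each containing $J$ ordered pairs of coordinates. Covariates outside $T$ are Rademacher, independent of everything else, and never masked. They have $\gamma_j=0$ and play no further role.

Draw $r$ uniformly from $\{-1,1\}^L$ and toss a fair coin. Put $\xi=\sum_jr_j/(3\sqrt L)$. Call the observation *active* if the coin shows heads and $|\xi|\le1$.

- If it is active, set $x_I=r$. Group $g$ receives $N_g\sim\text{Poisson}(\lambda)$ marks. Each mark is a copy of $\zeta V_g$, where $\zeta\in\{-1,1\}$ has mean $\xi$. Given $r$, all counts, signs and copies of $V_g$ are independent.
- If it is inactive, set $x_I=0$. Each group receives $J$ independent Rademacher marks.

A group with more than $J$ marks is set to zero. Otherwise its marks are assigned to distinct pairs uniformly at random, and unmarked pairs equal $(0,0)$. Independently for each mark $u$, the corresponding pair of covariates becomes $(u,0)$ or $(0,-u)$ according to the following table.

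| Model | Probability of $(u,0)$ | Probability of $(0,-u)$ | Missing probabilities in each pair |
|---|---|---|---|
| $P_+$ | $1/3$ | $2/3$ | $(0,1/2)$ |
| $P_-$ | $2/3$ | $1/3$ | $(1/2,0)$ |

The block $I$ is never masked, and $\sigma=1$. The coefficients are
$$\beta_j^\pm=\alpha_g\ \text{ in group }g,\qquad\beta_j^\pm=\frac3{2\sqrt s}\pm\frac\mu{3\sqrt L}\ \text{ for }j\in I.$$
Thus $\|\beta^+-\beta^-\|_2=2|\mu|/3$.

*Part 2: both models lie in the class.* Conditions (A1) and (3.1) are immediate, and the design is ternary if all $V_g\in\{-1,1\}$. By (b), $|\mu|\le1/600$, so (A3) holds. The vector $x_I$ is symmetric. Given $r$ and the coin, the mean of $x_Q$ is a fixed vector times $\xi1_{\rm active}$. Hence $Ex=0$.

Let $\mathcal F$ be generated by $r$, the coin, the counts, and the coordinates that receive marks. Given $\mathcal F$, the variables $x_j$, $j\in Q$, are independent and satisfy the moment bound in (a). Moreover,
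$$|E(x_j\mid\mathcal F)|\le1/(100\sqrt s),\qquad j\in Q.\tag{6.4}$$
Write
$$u'x=u_I'x_I+u_Q'E(x_Q\mid\mathcal F)+u_Q'\{x_Q-E(x_Q\mid\mathcal F)\}.$$
The first term is at most $|u_I'r|$ in modulus, and the second is at most $\|u\|_2$. The third is conditionally a sum of independent centered sub-Gaussian variables. Hence $\|u'x\|_{L^k}\le C_1\sqrt k\|u\|_2$ for an absolute constant $C_1$.

An observation is inactive with probability at least $1/2$. In that case $x_I=0$, and $x_Q$ has a diagonal second moment matrix with entries at least $1/3$. Thus
$$E(u'x)^2\ge\|u_Q\|_2^2/6.\tag{6.5}$$
Next, $P(|\xi|>1)\le1/9$ and $E(u_I'r)^4\le3\|u_I\|_2^4$. The Cauchy–Schwarz inequality gives
$$E(u_I'x_I)^2\ge\tfrac12(1-3^{-1/2})\|u_I\|_2^2\ge\|u_I\|_2^2/5.\tag{6.6}$$
Consequently $\|u_I\|_2/\sqrt5\le\|u'x\|_{L^2}+\sqrt2C_1\|u_Q\|_2$. Together with (6.5), this bounds $\lambda_{\min}(\Sigma)$ below by an absolute positive constant. So (A2) holds if $\Lambda_0$ is large enough.

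To check (A4), let $S=\sum_{j\in I}x_j$. By (6.4), for distinct $j,k\in Q$,
$$|Ex_jS|\le10^{-2},\qquad|Ex_jx_k|\le10^{-4}/s.$$
For $j\in Q$, (6.5) now gives $\sqrt s\,\gamma_j\ge1/6-0.02-0.0002$. For $j\in I$, exchangeability, (6.6) and $|Q|\le L$ give
$$\sqrt s\,\gamma_j=\sqrt s\,L^{-1}E[S\,x'\beta^\pm]\ge1/5-0.02.$$
Both bounds exceed $1/10$, which proves (A4).

*Part 3: the observed laws are close.* In either model, each assigned mark $u$ independently has one of three equally likely outcomes. It is seen as $(u,0)$, seen as $(0,-u)$, or hidden. Under $P_\pm$, a hidden mark in group $g$ contributes $\mp\alpha_gu$ to $y$.

For inactive observations the marks are symmetric and $x_I=0$. The two conditional laws of $(y,z)$ are therefore equal.

For active observations, consider a modified experiment. Give every mark one of the three outcomes. In each group, assign the visible marks uniformly to distinct pairs if there are at most $J$ of them, and otherwise set that group of $z$ to zero. Let all marks contribute to $y$.

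A uniform assignment of all the marks can be generated by assigning the visible ones first. Hence the original and modified experiments can be coupled to agree unless some $N_g>J$. This event has probability at most
$$q\lambda^J/J!\le q(e\lambda/J)^J=1/(16n).\tag{6.7}$$

In the modified experiment, condition on $r$ and on the visible marks with their outcomes and positions. These have the same joint law in both models, and they determine $z$. By Poisson thinning, given $r$, the hidden marks are independent of the visible ones, and their number in each group is Poisson$(\lambda/3)$. Thus $y$ equals a quantity common to both models plus
$$W_\pm=\varepsilon\pm\Big(\mu\xi-\sum_g\alpha_g\sum_{u\text{ hidden in }g}u\Big).$$
Conditionally, $W_\pm$ has mean zero and variance $1+(\lambda/3)\sum_g\alpha_g^2EV_g^2\le1+C_*^2$. Its characteristic function is
$$\varphi_\pm(t)=\exp\{-t^2/2-A(t)\mp i\xi B(t)\},$$
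where
$$A(t)=\frac\lambda3\sum_gE[1-\cos(t\alpha_gV_g)]\ge0,\qquad B(t)=\frac\lambda3\sum_gE[\sin(t\alpha_gV_g)-t\alpha_gV_g].$$
Hence $|\varphi_+(t)-\varphi_-(t)|\le2|B(t)|e^{-t^2/2}$.

Put $k=2m+1$. By Taylor's theorem, (c) and (a),
$$|B(t)|\le s\,\big(2C_*|t|\sqrt{k/s}\big)^k/k!.$$
Let $f_\pm$ be the conditional densities of $W_\pm$. Fourier inversion, together with $E|\varepsilon|^k\le k^{k/2}$ and $k!\ge(k/e)^k$, gives
$$\|f_+-f_-\|_\infty\le s(2eC_*/\sqrt s)^k\le s^{1-k/4}=:\Delta,$$
provided $s_0\ge(2eC_*)^4$.

Use this bound on $[-\Delta^{-1/3},\Delta^{-1/3}]$ and Chebyshev's inequality outside that interval. For an absolute constant $C_2$ and $s_0$ large enough,
$$\int|f_+-f_-|\le C_2\Delta^{2/3}=C_2s^{1/2-m/3}\le\frac{C_2}{s^{3/2}n}\le\frac1{8n}.$$
Adding (6.7) once for each model, the laws of one observation are within total variation distance $1/(4n)$. The laws of the whole sample are therefore within $1/4$.

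By the triangle inequality, every estimator satisfies
$$\max_\pm E_\pm\|\hat\beta-\beta^\pm\|_2\ge\tfrac12\big(1-\tfrac14\big)\|\beta^+-\beta^-\|_2=|\mu|/4.$$
The lemma follows from the definition of $\mu$ and $J\ge s/(8q)$. $\square$

**Proof of Theorem 5.2.** Let $m$ be as in Lemma 6.3. The two models of that lemma share their support, have $\sigma=1$, and have all $\rho_j\in\{0,1/2\}$.

**Case 1: The class $\mathcal P_\theta$.** Take $q=1$, $\alpha_1=s^{-1/2}$ and $V_1=hU$, where $U$ is given by Lemma 6.2 and
$$h=\min\{m^{\theta-1},\,1/(100\sqrt s)\}.$$
Conditions (a)–(c) hold, so $R_\theta\ge c\,n^{-8/s}\sqrt s\,h$. If $n\ge s$, then $m\le10\log n/\log s$. If $n<s$, then $m\le9$ and $\sqrt s\,h=1/100$. In both cases (5.1) follows.

**Case 2: Ternary designs.** Take $q=m$. Since $\log n\le\sqrt s$, we have $m\le7+3\sqrt s/\log s\le s/4$ for large $s_0$. Use (6.3) with $t_g=1+3g/m$, and set $\alpha_g=\sqrt{t_g/s}$. Then
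$$|a_g|\le\frac{(4m/3)^{m-1}}{(g-1)!\,(m-g)!}\le\frac{(8m/3)^{m-1}}{(m-1)!}\le8^m.$$
Let $V_g\in\{-1,1\}$ have mean $8^{-m}a_g/(100s\alpha_g)$. Conditions (a) and (b) hold, and
$$\sum_g\alpha_g^{2l+1}EV_g^{2l+1}=\frac{8^{-m}}{100\,s^{l+1}}\sum_ga_gt_g^l.$$
This proves (c) and shows that $\sum_g\alpha_gEV_g=8^{-m}/(100s)$. The quantity $(m/s)\log(16nm)$ is bounded, so
$$R_{\rm ter}\ge c\,8^{-m}/m\ge c\,16^{-m}.$$
Since $3\log16<9$, (5.2) follows. $\square$

**Proof of Theorem 5.3.** We always have $\|\hat\beta-\beta\|_2\le4$. We may therefore analyze (5.3) on the fixed set $T$ and add $4P(\hat T\ne T)$ at the end. Note that $\vartheta_0\in\mathcal B$.

*Sampling error.* Put
$$D_n=\sup_{\vartheta\in\mathcal B}\max_{F\in\mathcal M_K}|(\mathbb P_n-E)\mathcal L_\vartheta F|.$$
Each $\mathcal L_\vartheta F$ here is a polynomial of degree at most $K+1$, with coefficient norm at most $1+4\sqrt s+K$. There are at most $(s+2)^{K+1}$ monomials in $\mathcal M_{K+1}$. By Hölder's inequality, each has $L^2$ norm at most $(C\sqrt K)^{K+1}$. Bounding the maximum over monomials by a sum gives
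$$ED_n\le(sK)^{CK}n^{-1/2}.$$
By Lemma 6.1(i), the minimum in (5.3) is at most $D_n$. Hence every polynomial $F$ of degree at most $K$ satisfies
$$|E\mathcal L_{\hat\vartheta}F|\le2\|F\|_1D_n,\tag{6.8}$$
where the expectation is over a new observation with the sample held fixed.

*A test polynomial.* Let $\delta=\beta-\hat b$. Let $P$ be any real polynomial of degree less than $K$ with $P(0)=1$ and $\|P\|_1\le(sK)^{CK}$. Following Stefanski (1989), put $H(u)=EP(u+i\varepsilon)$. For an independent copy $\tilde\varepsilon$ of $\varepsilon$, we have $E(\varepsilon+i\tilde\varepsilon)^k=0$ for all $k\ge1$. Hence $EH(u+\varepsilon)=P(u)$.

The operator $\mathcal T^{-1}$ multiplies each monomial in $\mathcal M_K$ by a factor of at most $2^K$. The polynomial $F$ of Lemma 6.1(ii) therefore satisfies
$$\|F\|_1\le2^K\|P\|_1\,E(1+2\sqrt s+|\varepsilon|)^K\,\sqrt s\,\|\delta\|_2\le(sK)^{CK}\|\delta\|_2.$$
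Combining (6.1) and (6.8),
$$\Lambda^{-1}\|\delta\|_2^2\le\Big|\sum_j\kappa_jE\big[x_jP(\beta_jx_j)\delta'x^{[j]}\big]\Big|+(sK)^{CK}D_n\|\delta\|_2,\tag{6.9}$$
where $|\kappa_j|\le2/\sqrt s$. It remains to choose $P$. Both choices below meet the requirements above.

**Case 1: The class $\mathcal P_\theta$.** Take
$$\omega=\frac{\sqrt s\,(K+1)^{1-\theta}}{4e\Lambda},\qquad P(u)=\sum_{0\le2l<K}\frac{(-1)^l(\omega u)^{2l}}{(2l+1)!}.$$
Then $\omega uP(u)$ is the Taylor polynomial of order $K$ of $\sin(\omega u)$, so
$$|\omega uP(u)|\le1+|\omega u|^{K+1}/(K+1)!.$$
By (A3) and (3.1), $\|\omega\beta_jx_j\|_{L^{2K+2}}\le(K+1)/e$. It follows that
$$\|x_jP(\beta_jx_j)\|_{L^2}\le\frac2{\omega|\beta_j|}\le CK^{\theta-1}.$$
Also $\|\delta'x^{[j]}\|_{L^2}\le C\|\delta\|_2$. The first term on the right of (6.9) is thus at most $C\sqrt s\,K^{\theta-1}\|\delta\|_2$.

**Case 2: Ternary designs.** Take $P(u)=(1-su^2/4)^l$ with $l=\lfloor(K-1)/2\rfloor$. Then $x_jP(\beta_jx_j)=x_jP(\beta_j)$ and $|P(\beta_j)|\le(3/4)^l$. The sum in (6.9) equals $a'(\Sigma-\operatorname{diag}\Sigma)\delta$, where $a_j=\kappa_jP(\beta_j)$. Since $\|a\|_2\le2(3/4)^l$, its modulus is at most $Ce^{-cK}\|\delta\|_2$.

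We have shown that
$$E\|\hat\beta-\beta\|_2\le C\epsilon_K+(sK)^{CK}n^{-1/2}+8pe^{-cn/s},\tag{6.10}$$
where $\epsilon_K=\sqrt s\,K^{\theta-1}$ in Case 1 and $\epsilon_K=e^{-cK}$ in Case 2.

Choose $c_0\le1/2$ small. If $c_0\ell<1$, the theorem follows from $\|\hat\beta-\beta\|_2\le4$. Otherwise $c_0\ell/2\le K\le c_0\ell\le\log n$ and $n\ge s^2$. Then
$$(sK)^{CK}\le(s\log n)^{Cc_0\ell}=n^{Cc_0}\le n^{1/4}.$$
For $C_0$ large, the last term of (6.10) is at most $8e^{-cn/(2s)}\le Cn^{-1/4}$. Finally, $n^{-1/4}\le e^{-c\ell}\le C\ell^{\theta-1}$, and both bounds follow. $\square$

**Proof of Corollary 5.1.** If $\log n\le s$, then $n^{-8/s}\ge e^{-8}$ and $\log s\le\log(s\log n)\le2\log s$. The bounds for $R_\theta$ in Theorems 5.2 and 5.3 then agree up to constants.

For sufficiency in (i), note that $\log n/\log s\to\infty$ implies $\ell\to\infty$. For sufficiency in (ii) and (iii), write $\log n=A\,s^{1/(2-2\theta)}\log s$ with $A\to\infty$. Then
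$$\sqrt s\,\ell^{\theta-1}\le\{(3+\log A)/A\}^{1-\theta}\to0.$$

For necessity, pass to a subsequence along which the ratio in question is bounded. In (i) we eventually have $\log n\le\sqrt s$, and (5.2) is bounded away from zero. In (ii) and (iii) we have $\log n=O(s)$, and (5.1) is bounded away from zero. $\square$
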